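# A sharp 8/3-moment threshold for the eigenvalue-ratio step of a Behrens-Fisher test for factor models

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-sample test of Hyodo, Nishiyama and Pavlenko (2023) counts latent factors by the eigenvalue-ratio estimator, and its theory rests on the consistency of that count under fourth moments. We determine how far the moment assumption can be lowered, for a fixed number of pervasive factors and iid standardized noise whose scales are bounded away from zero and infinity. When dimension and sample size are proportional, the estimator is consistent if the noise has a moment of order $8/3$. It is inconsistent for a fixed noise law having all moments of lower order. For equal noise variances and a growing search range, we compute the worst-case limiting error probability at the threshold exactly. We also find the threshold for other polynomial growth regimes. If the noise law may vary with the sample size, no rule based on the sample eigenvalues can lower the threshold and remain equally sensitive to weak factors. The test itself needs less: for fixed laws with finite variance, its asymptotic size and power are unchanged even when the count is inconsistent. An example shows that this last conclusion is not uniform over unit-variance laws.

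*Key words:* Eigenvalue-ratio estimator, Heavy tails, Latent factor model, Number of factors, Two-sample test.

2020 *Mathematics Subject Classification.* 62H25, 62H15, 60B20.

## 1. Introduction

Consider two independent random samples of $p$-dimensional vectors $\mathbf x_{gi}$, $i\in[\![n_g]\!]$, $g\in[\![2]\!]$, with mean vectors $\boldsymbol\mu_g$, and the testing problem

$$\mathcal H:\boldsymbol\mu_1=\boldsymbol\mu_2,\qquad \mathcal A:\boldsymbol\mu_1\ne\boldsymbol\mu_2. \tag{1.1}$$

The observations follow the factor model

$$\mathbf x_{gi}=\boldsymbol\mu_g+\mathbf B_g\mathbf z_{gi}+\boldsymbol\Psi_g^{1/2}\boldsymbol\epsilon_{gi}, \tag{1.2}$$

where $\mathbf B_g$ is a $p\times d_g$ loading matrix, $\boldsymbol\Psi_g=\operatorname{diag}(\psi_{g1},\dots,\psi_{gp})$, and each of $\mathbf z_{gi}$ and $\boldsymbol\epsilon_{gi}$ has iid standardized coordinates.

Extending the homoscedastic test of Ma et al. (2015), Hyodo et al. (2023) proposed an $L_2$-norm test of (1.1), calibrated by a weighted sum of chi-square variables. They estimate $d_g$ by maximizing the ratio of successive sample eigenvalues, as in Wang (2012), Lam and Yao (2012) and Ahn and Horenstein (2013). Their analysis assumes fourth moments and uses the consistency theorem of Ahn and Horenstein (2013). The calibrations of Wang and Xu (2022) and Wang (2026), which need no factor structure, also assume fourth moments.

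Fourth moments keep the largest noise eigenvalue bounded when $p\asymp n_g$. Without them, individual entries create large eigenvalues. For regularly varying tails this was described by Soshnikov (2004), Auffinger et al. (2009) and Heiny and Mikosch (2017). The effect of outliers on factor analysis is also a familiar concern; see Baragona and Battaglia (2007). The usual response is to change the procedure, as in the robust methods of Yu et al. (2019), Barigozzi et al. (2024) and Cen et al. (2026). To our knowledge, the moment condition needed by the ordinary eigenvalue-ratio estimator has not been determined.

We show that counting and testing have different thresholds. Suppose that $p$ and $n_g$ are proportional, the factors are pervasive, and the $\psi_{gj}$ are bounded away from zero and infinity.

- For the eigenvalue-ratio estimator, the order four can be lowered to $8/3$, and no further.
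- Any rule based on the sample eigenvalues that detects a normal factor of strength $p^\theta$, $0<\theta<1$, fails for some sequence of noise laws with bounded moments of order $4/(1+\theta)$. This exponent is sharp, and the eigenvalue-ratio estimator corresponds to $\theta=1/2$.
- For the test, a fixed noise law needs only a finite variance. Consistency of the count is unnecessary.

Section 2 gives the assumptions and the results. Section 3 evaluates the constants in an example, and Section 4 concludes. The proofs are in the Appendix.

### 1.1. Notational convention

We write $[\![k]\!]=\{1,\dots,k\}$. The $k$th largest eigenvalue and singular value are $\lambda_k(\cdot)$ and $s_k(\cdot)$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Further, $\mathbf 1$ is a vector of ones, $\mathbf e_j$ is a coordinate vector, and $\rightsquigarrow$ denotes convergence in distribution. We write $U\asymp_{\mathbb P}V$ if both $U/V$ and $V/U$ are $O_{\mathbb P}(1)$. An event holds *with high probability* if its probability tends to one.

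## 2. Methodology and main results

Section 2.1 recalls the procedure. Sections 2.2 and 2.3 concern the number of factors, and Section 2.4 returns to the test.

### 2.1. Asymptotic set up and the procedure under study

All limits are taken as $n=n_1+n_2\to\infty$. Let $\overline{\mathbf x}_g$ and $\mathbf S_g$ be the sample mean and the unbiased sample covariance matrix of group $g$. The eigenvalue-ratio estimator is

$$\widehat d_g=\underset{1\le k\le k_{g,\max}}{\arg\max}\ ER_g(k),\qquad ER_g(k)=\frac{\lambda_k(\mathbf S_g)}{\lambda_{k+1}(\mathbf S_g)}. \tag{2.1}$$

We use the following assumptions.

**(B1)** $n_1/n_2\to\gamma\in(0,\infty)$ and $\log p\asymp\log n$.

**(B2)** Each $d_g\ge1$ is fixed, and $\mathbf B_g^\top\mathbf B_h/p\to\mathbf A_{gh}$ with $\mathbf A_{11},\mathbf A_{22}$ positive definite. There are constants $\psi_\pm$ such that $0<\psi_-\le\psi_{gj}\le\psi_+$.

**(B3)** Within each group, the $z_{gi\ell}$ are iid with a fixed law of mean zero and variance one. The $\epsilon_{gij}$ are iid with mean zero and variance one. Their law may depend on $n$, provided that the squares $\epsilon_{g11}^2$ are uniformly integrable.

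**(B4)** $d_g<k_{g,\max}\le c\min(n_g,p)$ for a constant $c<1$.

Every fixed standardized noise law satisfies (B3). No assumption is made on the dependence between the factors and the noise of a subject.

**Remark 1.** In place of the bounds $\psi_\pm$, Hyodo et al. (2023) assume only $\max_j\psi_{gj}=o(p)$. Their consistency lemma needs more than this, even for normal data. If $n_g\asymp p$, $\mathbf B_g=\mathbf 1$ and $\boldsymbol\Psi_g=\operatorname{diag}(1+p^{3/4},1,\dots,1)$, then $d_g=1$, but $\widehat d_g=2$ with high probability. This follows from Theorem 3(iv) below with $h=p^{3/4}$.

The statistic of Hyodo et al. (2023) is

$$T_{FA}=\frac np\Big\{\|\overline{\mathbf x}_1-\overline{\mathbf x}_2\|^2-\sum_{g=1}^2\frac1{n_g}\sum_{\ell>\widehat d_g}\lambda_\ell(\mathbf S_g)\Big\}. \tag{2.2}$$

To calibrate it, put $n_0=\min(n_1,n_2)$ and

$$\mathbf x_{0i}=\sqrt{\frac n{n_1}}(\mathbf x_{1i}-\overline{\mathbf x}_1)-\sqrt{\frac n{n_2}}(\mathbf x_{2i}-\overline{\mathbf x}_2),\qquad \mathbf S_0=\frac1{n_0-1}\sum_{i=1}^{n_0}\mathbf x_{0i}\mathbf x_{0i}^\top.$$

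For $\alpha\in(0,1)$, let $\widehat t_\alpha$ be the $(1-\alpha)$-quantile, given the data, of

$$\frac1p\sum_{\ell\le\widehat d_1+\widehat d_2}\lambda_\ell(\mathbf S_0)\chi_\ell^2(1),$$

where the chi-square variables are independent. The test rejects when $T_{FA}\ge\widehat t_\alpha$. We disregard the Monte Carlo error in computing the quantile.

Finally, set $\mathbf B_0=(\sqrt{n/n_1}\,\mathbf B_1,\,-\sqrt{n/n_2}\,\mathbf B_2)$ and $\mathbf A_0=\lim\mathbf B_0^\top\mathbf B_0/p$. Let $t_\alpha$ be the $(1-\alpha)$-quantile of $\sum_\ell\lambda_\ell(\mathbf A_0)\chi_\ell^2(1)$.

### 2.2. The moment threshold for the eigenvalue-ratio estimator

Here and in Section 2.3 we fix one group and drop the index $g$. We write $m=n_g$, $\mathbf A=\mathbf A_{gg}$, $M=\min(m,p)$ and $N=\max(m,p)$. Define

$$\tau=\Big\{\frac{\psi_-\lambda_d(\mathbf A)}{\psi_+^2}\,mp\,(\sqrt m+\sqrt p)^2\Big\}^{1/4}. \tag{2.3}$$

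The first theorem says that, asymptotically, the estimator can fail only when some single noise entry reaches this level.

**Theorem 1.** *Under (B1)–(B4), for every $\delta\in(0,1)$,*

$$\mathbb P\Big\{\widehat d\ne d,\ \max_{i,j}|\epsilon_{ij}|\le(1-\delta)\tau\Big\}\to0.$$

*Proof.* See Appendix B. □

Now suppose that $N/M^\nu\to\rho\in(0,\infty)$ for some $\nu\ge1$, and put

$$a=\frac{4(\nu+1)}{2\nu+1},\qquad \omega=\lim\frac{mp}{\tau^a}. \tag{2.4}$$

Since $mp\sim\rho M^{\nu+1}$ and $\tau^4/M^{2\nu+1}$ has a finite positive limit, $\omega$ exists and lies in $(0,\infty)$. For a fixed standardized noise law $F$, let

$$\kappa(F)=\limsup_{x\to\infty}x^a\,\mathbb P(|\epsilon|>x).$$

**Theorem 2.** *Suppose that (B1)–(B4) hold and $N/M^\nu\to\rho\in(0,\infty)$.*

*(i) If the noise law is fixed and $\kappa(F)=0$, in particular if $\mathrm E|\epsilon|^a<\infty$, then $\mathbb P(\widehat d=d)\to1$. The same holds for varying laws with bounded moments of some order greater than $a$.*

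*(ii) Let $\boldsymbol\Psi=\psi\mathbf I$ and $\psi_\pm=\psi$. For every $\kappa\in(0,\infty)$ there is a fixed symmetric law $F$ with $\kappa(F)\le\kappa$ for which $\widehat d$ is inconsistent. All its moments of order less than $a$ are finite.*

*(iii) If, in the setting of (ii), $k_{\max}\to\infty$, then*

$$\sup_{F:\,\kappa(F)\le\kappa}\ \limsup_{n\to\infty}\ \mathbb P(\widehat d\ne d)=1-e^{-\kappa\omega}. \tag{2.5}$$

*Proof.* See Appendix C. □

The regime of Hyodo et al. (2023) is $\nu=1$. In the setting of (ii), it gives

$$a=\frac83,\qquad \omega=\Big\{\frac{\psi^2\rho}{\lambda_d(\mathbf A)^2(1+\sqrt\rho)^4}\Big\}^{1/3}.$$

The exponent has a simple explanation. A noise entry of size $x$ produces an eigenvalue of order $x^2/p$, between the factor eigenvalues of order $p$ and the bulk of order one. It is counted as a factor once it exceeds their geometric mean, which happens at $x\asymp p^{3/4}$. The number of entries is of order $p^2=(p^{3/4})^{8/3}$.

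The law in Theorem 2(ii) is that of a normal variable plus an arbitrarily rare perturbation with widely separated values. The failure is exhibited along a subsequence of sample sizes. The next result shows that some irregularity of the tail is needed.

**Proposition 1.** *Suppose that (B1)–(B4) hold and $k_{\max}$ is bounded. If the noise law is fixed and $\mathbb P(|\epsilon|>x)$ is regularly varying, then $\mathbb P(\widehat d=d)\to1$.*

*Proof.* See Appendix B. □

Thus consistency is not monotone in the heaviness of the tail. For $\nu=1$ and bounded $k_{\max}$, standardized Student noise with $2.1$ degrees of freedom gives consistency, while a law with a finite moment of order $2.6$ need not.

### 2.3. A lower bound for all spectral rules

A *spectral rule* $\widetilde d$ is any estimator that depends on the data only through the eigenvalues of $\mathbf S$. We ask whether another such rule can lower the threshold.

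For $0<h\le p$, let $\mathcal G(h)$ be the two-factor model with independent normal factors and noise, $\boldsymbol\Psi=\mathbf I$, and

$$\mathbf B^\top\mathbf B=\begin{pmatrix}p&\sqrt h\\ \sqrt h&h\end{pmatrix}.$$

Its factors have strengths $p$ and $h$ and nearly orthogonal loadings. These conditions determine the law of the sample eigenvalues. We say that a rule *detects strength $h$* if $\mathbb P_{\mathcal G(h)}(\widetilde d=2)\to1$.

**Theorem 3.** *Let $m\asymp p$ and $0<h=o(p)$. There is a one-factor model $\mathcal O(h)$ satisfying (B2)–(B3), with noise law depending on $n$, such that*

$$\mathrm E|\epsilon|^b=O\{1+(hp)^{b/2}p^{-2}\}\quad\text{for every }b\ge2, \tag{2.6}$$

*and every spectral rule satisfies*

$$\mathbb P_{\mathcal O(h)}(\widetilde d=2)\ge e^{-1}\,\mathbb P_{\mathcal G(h)}(\widetilde d=2). \tag{2.7}$$

*Moreover, the following statements hold for $0<\theta<1$.*

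*(i) A spectral rule that detects strength $p^\theta$ is inconsistent for some sequence of noise laws with bounded moments of order $4/(1+\theta)$.*

*(ii) The rule $\#\{k:\lambda_k(\mathbf S)>p^\theta/2\}$ detects strength $p^\theta$. It is consistent under (B2)–(B3) whenever the noise has bounded moments of some order greater than $4/(1+\theta)$.*

*(iii) No spectral rule is consistent in every model satisfying (B2)–(B3).*

*(iv) Under (B4), the estimator (2.1) detects strength $h$ whenever $h/\sqrt p\to\infty$.*

*Proof.* See Appendix D. □

In particular, take $h=\sqrt p\log p$. Any spectral rule that detects this strength, as the eigenvalue-ratio estimator does, has error probability at least $e^{-1}-o(1)$ for a sequence of laws whose moments of every order below $8/3$ are bounded.

### 2.4. Aspects of size and power

The extra factors selected in these examples carry a vanishing share of the total variance. This turns out to be enough for the test.

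**Theorem 4.** *Under (B1)–(B4), $\widehat t_\alpha\to t_\alpha$ in probability. For every sequence of mean vectors,*

$$\mathbb P(T_{FA}\ge\widehat t_\alpha)=\mathbb P\big\{\|\mathbf B_0\mathbf y_0+\sqrt n(\boldsymbol\mu_1-\boldsymbol\mu_2)\|^2\ge p\,t_\alpha\big\}+o(1), \tag{2.8}$$

*where $\mathbf y_0\sim\mathcal N(\mathbf 0,\mathbf I_{d_1+d_2})$. In particular, the size tends to $\alpha$.*

*Proof.* See Appendix E. □

Hence the size and power formulas of Hyodo et al. (2023) hold under second moments, including for the laws of Theorem 2(ii). For varying laws, uniform integrability cannot simply be omitted.

**Theorem 5.** *Suppose that (B1) holds with $\gamma<1$, the loadings satisfy (B2), and (B4) holds with $k_{2,\max}\to\infty$. For every $\alpha\in(0,1)$ there is a model satisfying (B2)–(B3), except for uniform integrability, in which $\mathcal H$ is true and*

$$\liminf_{n\to\infty}\mathbb P(T_{FA}\ge\widehat t_\alpha)\ge(1-\gamma)\gamma^{\gamma/(1-\gamma)}.$$

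*Proof.* See Appendix F. □

The bound equals $1/4$ at $\gamma=1/2$ and tends to one as $\gamma\to0$. The example uses the pairing in $\mathbf S_0$. An outlier among the unpaired observations is counted as a factor, so it is not subtracted in (2.2), and it has almost no effect on the critical value.

## 3. Numerical illustration

We evaluate the constants for the first group in the two-factor homoscedastic design of Hyodo et al. (2023), where $\boldsymbol\Psi=\mathbf I$ and $\lambda_d(\mathbf A)=0.7$. The entries are values of (2.3) and of the ratio in (2.4), not simulation results.

| $(p,m)$ | $\tau$ | $mp/\tau^{8/3}$ |
|---|---|---|
| $(100,40)$ | 29.4 | 0.49 |
| $(300,80)$ | 58.3 | 0.47 |
| $(500,160)$ | 91.0 | 0.48 |

The critical entries are gross errors of about 30 to 90 noise standard deviations. The normal, $\chi^2_{10}$ and $t_{10}$ noise used in that study practically never produces them. With $\omega=0.48$ and $\kappa=1$, the worst-case limit (2.5) is about $0.38$.

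## 4. Concluding remarks

In the proportional regime, with noise variances bounded away from zero and infinity, the fourth-moment assumption of Hyodo et al. (2023) can be lowered to $8/3$ for the factor count, and this order is optimal. For the size and power of their test, it can be lowered to two.

Two limitations should be noted. Theorem 3 uses laws that vary with the sample size, and we do not know whether its lower bounds hold for fixed laws. It also concerns only rules based on the eigenvalues of $\mathbf S$, so it does not restrict methods that first truncate or transform the data.

## Appendix: Proof of main results

### A. Technical lemmas

We use the following published results, for matrices of size $m\times p$.

**(F1)** We have $s_{k+\ell-1}(\mathbf U+\mathbf V)\le s_k(\mathbf U)+s_\ell(\mathbf V)$ and $\sum_k\{s_k(\mathbf U)-s_k(\mathbf V)\}^2\le\|\mathbf U-\mathbf V\|_F^2$. For each $k$, $\{\sum_{\ell\le k}s_\ell^2(\cdot)\}^{1/2}$ is a norm (Bhatia, 1997).

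**(F2)** Let $\mathbf W$ have iid standardized entries with $\mathrm E\{W_{11}^2\mathbb 1(|W_{11}|>\delta\sqrt N)\}\to0$ for every $\delta>0$, and let $M/N\to y\in(0,1]$. The empirical distribution of $s_k^2(\mathbf W)/N$, $k\le M$, converges in probability to the Marchenko–Pastur law. This law has no atoms and has support $[(1-\sqrt y)^2,(1+\sqrt y)^2]$ (Bai and Silverstein, 2010, Theorem 3.10).

**(F3)** Let $\mathbf W$ have independent centered entries, bounded by $L$ and with variances at most $v$. For an absolute constant $C_0$ and all $t\ge0$,

$$\mathbb P\{\|\mathbf W\|\ge C_0\sqrt{vN}+t\}\le2N\exp\{-t^2/(C_0L^2)\}.$$

This is Corollary 3.12 and Remark 3.13 of Bandeira and van Handel (2016), applied to the symmetric dilation of $\mathbf W$.

**(F4)** A matrix with iid standard normal entries has norm at most $\sqrt m+\sqrt p+O_{\mathbb P}(1)$ (Davidson and Szarek, 2001, Theorem II.13).

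For one group, let $\mathbf X$, $\mathbf Z$ and $\mathbf E$ have rows $\mathbf x_i^\top$, $\mathbf z_i^\top$ and $\boldsymbol\epsilon_i^\top$. Let $\epsilon_{(1)}\ge\epsilon_{(2)}\ge\cdots$ be the ordered absolute entries of $\mathbf E$.

The decomposition used for part (iii) of the next lemma follows the heavy-tailed random matrix literature cited in Section 1. The point here is that, at the scale $\tau$, it needs no regularity of the tail.

**Lemma A1.** *Under (B1)–(B3), the following statements hold.*

*(i) For each $u\in(0,1)$, $s_{\lceil uM\rceil}(\mathbf E)\asymp_{\mathbb P}\sqrt N$. For each $\delta>0$ there is $u>0$ such that $s_{\lceil uM\rceil}(\mathbf E)\ge(1-\delta)(\sqrt m+\sqrt p)$ with high probability.*

*(ii) If $k=o_{\mathbb P}(M)$, where $k$ may be random, then $\sum_{\ell\le k}s_\ell^2(\mathbf E)=o_{\mathbb P}(mp)$.*

*(iii) $\max_{k\le M}|s_k(\mathbf E)-\epsilon_{(k)}|=o_{\mathbb P}(\tau)$.*

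*Proof.* For a constant $L$, let $\mathbf E'$ consist of the centered versions of $\epsilon_{ij}\mathbb 1(|\epsilon_{ij}|\le L)$, and put $\mathbf E''=\mathbf E-\mathbf E'$. The entries of $\mathbf E''$ have variance at most

$$v(L)=\sup_n\mathrm E\{\epsilon^2\mathbb 1(|\epsilon|>L)\},$$

and $v(L)\to0$ as $L\to\infty$. The entries of $\mathbf E'$ have variance $v'\le1$, with $1-\sqrt{v'}\le\sqrt{v(L)}$, and fourth moment at most $4L^2$. If $\boldsymbol\Gamma$ is the $M\times M$ Gram matrix of $\mathbf E'$, summing the variances of its entries gives

$$\mathrm E\|\boldsymbol\Gamma-Nv'\mathbf I\|_F^2\le MN(M+4L^2). \tag{A.1}$$

By (F1) and the Cauchy–Schwarz inequality,

$$\sum_{\ell\le k}s_\ell^2(\mathbf E)\le2kN+2\sqrt k\,\|\boldsymbol\Gamma-Nv'\mathbf I\|_F+2\|\mathbf E''\|_F^2.$$

The first two terms are $o_{\mathbb P}(MN)$, and the last has mean at most $2v(L)MN$. Letting $L\to\infty$ proves (ii).

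For (i), pass to a subsequence with $M/N\to y\in[0,1]$. If $y>0$, both assertions follow from (F2). If $y=0$, then (A.1) shows that the empirical distribution of $s_k(\mathbf E')/\sqrt N$ concentrates at $\sqrt{v'}$. By the second inequality in (F1), and letting $L\to\infty$, that of $s_k(\mathbf E)/\sqrt N$ converges to the point mass at one. Both assertions follow again.

For (iii), note that $\tau^2\asymp N\sqrt M$. Fix $\delta>0$ and now take $L=\tau/\log N$. Write $\mathbf E=\mathbf E_{\rm s}+\mathbf E_{\rm m}+\mathbf E_{\rm l}$, where the three matrices retain the entries with absolute values in $[0,L]$, $(L,\delta\tau]$ and $(\delta\tau,\infty)$, respectively.

The entries of $\mathbf E_{\rm s}$ have mean at most $1/L$ in absolute value. Thus (F3) gives

$$\|\mathbf E_{\rm s}\|=O_{\mathbb P}\big(\sqrt N+L\sqrt{\log N}+\sqrt{MN}/L\big), \tag{A.2}$$

which is $o_{\mathbb P}(\tau)$.

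The probability that some row or column contains $q$ entries exceeding $x$ in absolute value is at most

$$2M\{N\,\mathbb P(|\epsilon|>x)\}^q.$$

For $q=3$ and $x=L$, this is $O(M^{-1/2}\log^6N)=o(1)$ by Chebyshev's inequality. Hence, with high probability, all absolute row and column sums of $\mathbf E_{\rm m}$ are at most $2\delta\tau$, so that $\|\mathbf E_{\rm m}\|\le2\delta\tau$.

For $q=2$ and $x=\delta\tau$, the bound is again $o(1)$, because uniform integrability gives $\mathbb P(|\epsilon|>\delta\tau)=o(\tau^{-2})$. Hence, with high probability, the nonzero entries of $\mathbf E_{\rm l}$ occupy distinct rows and columns. In that case $s_k(\mathbf E_{\rm l})=\epsilon_{(k)}\mathbb 1(\epsilon_{(k)}>\delta\tau)$.

By (F1), the maximum in (iii) is at most $3\delta\tau+o_{\mathbb P}(\tau)$. Since $\delta$ is arbitrary, (iii) follows. □

Let $\mathbf C=\mathbf I-\mathbf 1\mathbf 1^\top/m$ and $\sigma_k=s_k(\mathbf C\mathbf X)$, so that $\lambda_k(\mathbf S)=\sigma_k^2/(m-1)$. We have

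$$\mathbf C\mathbf X=\mathbf C\mathbf Z\mathbf B^\top+\mathbf C\mathbf E\boldsymbol\Psi^{1/2}.$$

The first term has rank at most $d$, and $\mathbf C\mathbf X-\mathbf E\boldsymbol\Psi^{1/2}$ has rank at most $d+1$. Therefore (F1) gives

$$\psi_-s_{k+d+1}^2(\mathbf E)\le\sigma_k^2\le\psi_+s_{k-d}^2(\mathbf E),\qquad k>d. \tag{A.3}$$

**Lemma A2.** *Under (B1)–(B4),*

$$\sigma_k^2=mp\{\lambda_k(\mathbf A)+o_{\mathbb P}(1)\}\quad(k\le d),\qquad N/\sigma_{k_{\max}+1}^2=O_{\mathbb P}(1).$$

*Moreover, $ER(d)\to\infty$ in probability, $\mathbb P(\widehat d\ge d)\to1$, and $\widehat d=o_{\mathbb P}(M)$.*

*Proof.* The law of large numbers gives $\mathbf Z^\top\mathbf C\mathbf Z/m\to\mathbf I$ in probability, and Lemma A1(ii) gives $\|\mathbf E\|=o_{\mathbb P}(\sqrt{mp})$. The first assertion follows from (F1). The second follows from (A.3), Lemma A1(i) and (B4).

Also $\sigma_{d+1}^2=o_{\mathbb P}(mp)$, so $ER(d)\to\infty$, whereas $ER(k)=O_{\mathbb P}(1)$ for $k<d$. For each fixed $u>0$, (A.3) and Lemma A1(i) show that $ER(k)=O_{\mathbb P}(1)$ uniformly over $uM\le k\le k_{\max}$. Hence $d\le\widehat d<uM$ with high probability. □

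**Lemma A3.** *Let the dimensions, loadings and factors satisfy (B1)–(B3), and let $\boldsymbol\Psi=\psi\mathbf I$. Suppose that $\mathbf E=\mathbf W+\mathbf O$, where $\|\mathbf W\|=O_{\mathbb P}(\sqrt N)$. Suppose that the entries of $\mathbf O$ are iid, equal to each of $\pm x$ with probability $\pi/2$ and to zero otherwise. Assume that $mp\pi\to r\in(0,\infty)$ and $x/\sqrt N\to\infty$, and let $R$ be the number of nonzero entries of $\mathbf O$.*

*Then $R\rightsquigarrow\operatorname{Poisson}(r)$ and $\sigma_{d+R+1}^2\le\psi\|\mathbf W\|^2$. Up to factors $1+o_{\mathbb P}(1)$, the numbers $\sigma_1^2,\dots,\sigma_{d+R}^2$ are the decreasing rearrangement of $mp\lambda_1(\mathbf A),\dots,mp\lambda_d(\mathbf A)$ and $R$ copies of $\psi x^2$.*

*Proof.* The first assertion is the Poisson limit theorem, and the second follows from (F1).

With high probability, the positions $(i_1,j_1),\dots,(i_R,j_R)$ of the nonzero entries have distinct rows and columns. Write $\mathbf C(\mathbf Z\mathbf B^\top+\sqrt\psi\,\mathbf O)=\mathbf U\mathbf D\mathbf V^\top$, where

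$$\begin{aligned}
\mathbf U&=(m^{-1/2}\mathbf C\mathbf Z,\ \mathbf C\mathbf e_{i_1},\dots,\mathbf C\mathbf e_{i_R}),\\
\mathbf V&=(p^{-1/2}\mathbf B\mathbf A^{-1/2},\ \pm\mathbf e_{j_1},\dots,\pm\mathbf e_{j_R}),\\
\mathbf D&=\operatorname{diag}(\sqrt{mp}\,\mathbf A^{1/2},\ \sqrt\psi\,x\,\mathbf I_R).
\end{aligned}$$

Finite variance gives $\max_i\|\mathbf z_i\|=o_{\mathbb P}(\sqrt m)$. Also

$$\mathrm E\sum_{\ell\le R}\|\mathbf B^\top\mathbf e_{j_\ell}\|^2=m\pi\|\mathbf B\|_F^2=O(1).$$

Since $R=O_{\mathbb P}(1)$, both $\|\mathbf U^\top\mathbf U-\mathbf I\|$ and $\|\mathbf V^\top\mathbf V-\mathbf I\|$ are $o_{\mathbb P}(1)$. The nonzero singular values of $\mathbf U\mathbf D\mathbf V^\top$ therefore equal those of $\mathbf D$ up to factors $1+o_{\mathbb P}(1)$. Adding $\sqrt\psi\,\mathbf C\mathbf W$ changes them by $O_{\mathbb P}(\sqrt N)$, which is of smaller order. □

### B. Proof of Theorem 1 and Proposition 1

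Choose $u$ for the given $\delta$ as in Lemma A1(i). By Lemma A2, it is enough to exclude $d<\widehat d\le uM/2$. With high probability, (A.3) gives

$$\sigma_{k+1}^2\ge\psi_-(1-\delta)^2(\sqrt m+\sqrt p)^2\qquad\text{for all }d<k\le uM/2.$$

On the event $\epsilon_{(1)}\le(1-\delta)\tau$, Lemma A1(iii) and (A.3) give

$$\sigma_{d+1}^2\le\psi_+\{(1-\delta)^2+o_{\mathbb P}(1)\}\tau^2.$$

Thus, on this event and uniformly over these $k$, Lemma A2 and (2.3) yield

$$\frac{ER(k)}{ER(d)}\le\frac{\sigma_{d+1}^4}{\sigma_d^2\,\sigma_{k+1}^2}\le(1-\delta)^2+o_{\mathbb P}(1).$$

This proves Theorem 1.

For Proposition 1, it remains to consider the event $\epsilon_{(1)}>\tau/2$. Fix an integer $K$ with $K\ge k_{\max}+d+2$ for all $n$. Under regular variation, the $K$ largest order statistics, divided by the $(1-1/(mp))$-quantile of $|\epsilon|$, converge in law to positive finite variables (Embrechts et al., 1997, Section 4.2). Hence $\epsilon_{(1)}/\epsilon_{(K)}=O_{\mathbb P}(1)$.

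On the event considered, Lemma A1(iii) now gives $s_1(\mathbf E)/s_K(\mathbf E)=O_{\mathbb P}(1)$. By (A.3), $ER(k)=O_{\mathbb P}(1)$ there for all $d<k\le k_{\max}$. Lemma A2 completes the proof. □

### C. Proof of Theorem 2

By Theorem 1,

$$\mathbb P(\widehat d\ne d)\le1-\big[1-\mathbb P\{|\epsilon|>(1-\delta)\tau\}\big]^{mp}+o(1).$$

For a fixed law with $\kappa(F)\le\kappa$, the upper limit of the right side is at most $1-\exp\{-\kappa\omega(1-\delta)^{-a}\}$. Letting $\delta\to0$ gives the upper bound in (2.5) and, with $\kappa=0$, the first part of (i). If the moments of order $b>a$ are bounded, the right side is $O(mp\,\tau^{-b})+o(1)=o(1)$. This proves (i).

*Construction of the law.* Fix $\delta\in(0,1)$. Choose sample sizes $n^{(1)}<n^{(2)}<\cdots$, and let $x_k$ be the value of $(1+\delta)\tau$ at $n^{(k)}$. Since $\tau\to\infty$ and $a>2$, they can be chosen so large and so sparse that:

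- $x_1\ge1$ and $x_k\ge kx_{k-1}$;
- $x_{k-1}\le\log N$ at sample size $n^{(k)}$;
- $v:=\kappa\sum_kx_k^{2-a}$ satisfies $v<1$ and $C_0\sqrt v\le\delta/2$.

Let $\zeta$ take each of the values $\pm x_k$ with probability $\kappa x_k^{-a}/2$, and the value zero otherwise. Let $F$ be the law of

$$\epsilon=\sqrt{1-v}\,\xi+\zeta,$$

where $\xi$ is standard normal and independent of $\zeta$. This law is symmetric and has variance one.

Since $x_k/x_{k-1}\to\infty$, we have $\limsup_{x\to\infty}x^a\mathbb P(|\zeta|>x)=\kappa$. For $t\in(0,1)$,

$$\mathbb P(|\epsilon|>x)\le\mathbb P(|\zeta|>tx)+\mathbb P\{|\xi|>(1-t)x\}.$$

Hence $\kappa(F)\le\kappa t^{-a}$, and letting $t\to1$ gives $\kappa(F)\le\kappa$. In particular, all moments of order less than $a$ are finite.

*Behavior along $n^{(k)}$.* Let $\mathbf O$ have entries $\zeta_{ij}\mathbb 1(|\zeta_{ij}|=x_k)$, and put $\mathbf W=\mathbf E-\mathbf O$. Then

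$$mp\,\kappa x_k^{-a}\to r:=\kappa\omega(1+\delta)^{-a},\qquad mp\sum_{\ell>k}\kappa x_\ell^{-a}\to0.$$

So with high probability no $|\zeta_{ij}|$ exceeds $x_k$. The matrix with entries $\zeta_{ij}\mathbb 1(|\zeta_{ij}|<x_k)$ satisfies (F3) with $L=\log N$. Together with (F4), this gives

$$\|\mathbf W\|\le(1+\delta)(\sqrt m+\sqrt p)$$

with high probability. Lemma A3 therefore applies with $x=x_k$, and $x_k=o(\sqrt{mp})$.

By (2.3),

$$Q:=\frac{mp\lambda_d(\mathbf A)}{\psi\tau^2}=\frac{\tau^2}{(\sqrt m+\sqrt p)^2}\to\infty.$$

On the event $R\ge1$, Lemma A3 gives

$$ER(d)=\{(1+\delta)^{-2}+o_{\mathbb P}(1)\}Q,\qquad ER(d+R)\ge\{1+o_{\mathbb P}(1)\}Q.$$

All other ratios up to $k_{\max}$ are uniformly $O_{\mathbb P}(1)$. For indices below $d+R$, this follows from Lemma A3. For larger indices, they are at most $\psi\|\mathbf W\|^2/\sigma_{k_{\max}+1}^2$, and Lemma A2 applies.

Consequently, outside an event of vanishing probability, $\widehat d=d+R$ whenever $1\le R\le k_{\max}-d$. Since $\mathbb P(R=1)\to re^{-r}>0$, part (ii) follows. If $k_{\max}\to\infty$, the error probability along $n^{(k)}$ is at least $1-e^{-r}-o(1)$. Taking the supremum over $\delta$ proves (iii). □

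### D. Proof of Theorem 3

Define $\mathcal O(h)$ by

$$x_{ij}=z_i+\xi_{ij}+\beta_{ij}w_{ij},$$

where all variables on the right are independent. The $z_i$ and $\xi_{ij}$ are standard normal, and the $\beta_{ij}$ are Bernoulli with mean $1/(mp)$. The $w_{ij}$ are symmetric, with

$$w_{ij}^2\sim\frac{hm}{m-1}\chi^2(m-1).$$

This is (1.2) with $\mathbf B=\mathbf 1$, $\boldsymbol\Psi=(1+h/p)\mathbf I$ and $\epsilon=(\xi+\beta w)/\sqrt{1+h/p}$. Since $\mathrm E(\beta w)^2=h/p\to0$, the squares $\epsilon^2$ are uniformly integrable. Also $\mathrm E|w|^b=O\{(hm)^{b/2}\}$, which gives (2.6).

Exactly one $\beta_{ij}$ is nonzero with probability $\{1-1/(mp)\}^{mp-1}\ge e^{-1}$. Condition on this event and on the position $(i,j)$. Let $\mathbf K$ be an $(m-1)\times m$ matrix with orthonormal rows and $\mathbf K\mathbf 1=\mathbf 0$. Then

$$(m-1)\mathbf S=(\mathbf K\mathbf X)^\top\mathbf K\mathbf X,\qquad \mathbf K\mathbf X=\mathbf Y+w_{ij}\mathbf K\mathbf e_i\mathbf e_j^\top,$$

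where $\mathbf Y$ has iid $\mathcal N(\mathbf 0,\mathbf 1\mathbf 1^\top+\mathbf I)$ rows.

Multiply $\mathbf K\mathbf X$ on the left by an independent Haar orthogonal matrix $\mathbf H$. This leaves $\mathbf S$ unchanged. The matrix $\mathbf H\mathbf Y$ has the law of $\mathbf Y$ and is independent of $(\mathbf H,w_{ij})$. Since $\|\mathbf K\mathbf e_i\|^2=(m-1)/m$, the vector $w_{ij}\mathbf H\mathbf K\mathbf e_i$ is spherically symmetric with squared norm distributed as $h\chi^2(m-1)$. It is therefore $\mathcal N(\mathbf 0,h\mathbf I)$.

It follows that, conditionally, $(m-1)\mathbf S$ is Wishart with $m-1$ degrees of freedom and scale matrix

$$\mathbf 1\mathbf 1^\top+h\,\mathbf e_j\mathbf e_j^\top+\mathbf I.$$

This is its law in $\mathcal G(h)$ with loading matrix $(\mathbf 1,\sqrt h\,\mathbf e_j)$. Inequality (2.7) follows, and the choice $h=p^\theta$ gives (i).

In $\mathcal G(h)$ with $h=o(p)$, the eigenvalues of $\mathbf B^\top\mathbf B$ are asymptotic to $p$ and $h$. If $h\to\infty$, then (F1), (F4), (A.3) and Lemma A1(i) give

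$$\lambda_1(\mathbf S)\asymp_{\mathbb P}p,\qquad \lambda_2(\mathbf S)=h\{1+o_{\mathbb P}(1)\},\qquad \lambda_k(\mathbf S)\asymp_{\mathbb P}1,$$

the last uniformly over $3\le k\le cM+1$. Thus $ER(1)\asymp_{\mathbb P}p/h$, $ER(2)\asymp_{\mathbb P}h$, and the other ratios are $O_{\mathbb P}(1)$. This proves (iv) and the first assertion of (ii).

For the second assertion of (ii), suppose that the moments of order $b>4/(1+\theta)$ are bounded, and put $L=p^{(1+\theta)/2}/\log p$. Then $mpL^{-b}\to0$, so with high probability no noise entry exceeds $L$. The bound (A.2) is valid for any truncation level, and gives $\|\mathbf E\|^2=o_{\mathbb P}(p^{1+\theta})$. Hence $\lambda_{d+1}(\mathbf S)=o_{\mathbb P}(p^\theta)$, while $\lambda_d(\mathbf S)\asymp_{\mathbb P}p$.

Finally, suppose that a spectral rule is consistent in every model satisfying (B2)–(B3). These models include $\mathcal G(p/k)$ for every fixed integer $k$. By a diagonal argument, the rule detects strength $p/k_n$ for some sequence $k_n\to\infty$. By (2.7), it is then inconsistent in $\mathcal O(p/k_n)$. This contradiction proves (iii). □

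### E. Proof of Theorem 4

*The bias adjustment.* Consider one group. The weak law of large numbers for uniformly integrable arrays gives

$$\|\mathbf C\mathbf E\boldsymbol\Psi^{1/2}\|_F^2=\|\mathbf E\boldsymbol\Psi^{1/2}\|_F^2-m\|\boldsymbol\Psi^{1/2}\overline{\boldsymbol\epsilon}\|^2=m\operatorname{tr}(\boldsymbol\Psi)+o_{\mathbb P}(mp).$$

The Frobenius inner product of $\mathbf C\mathbf E\boldsymbol\Psi^{1/2}$ and $\mathbf C\mathbf Z\mathbf B^\top$ is at most $d\sqrt{\psi_+}\|\mathbf E\|\,\|\mathbf C\mathbf Z\mathbf B^\top\|=o_{\mathbb P}(mp)$ in absolute value. Therefore

$$\operatorname{tr}(\mathbf S)/p=\operatorname{tr}(\mathbf A)+\operatorname{tr}(\boldsymbol\Psi)/p+o_{\mathbb P}(1).$$

By Lemma A2, the $d$ largest eigenvalues of $\mathbf S$ sum to $p\operatorname{tr}(\mathbf A)+o_{\mathbb P}(p)$. Since $\widehat d=o_{\mathbb P}(M)$, (A.3) and Lemma A1(ii) give $\sum_{d<\ell\le\widehat d}\lambda_\ell(\mathbf S)=o_{\mathbb P}(p)$. As $\widehat d\ge d$ with high probability,

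$$\sum_{\ell>\widehat d}\lambda_\ell(\mathbf S)=\operatorname{tr}(\boldsymbol\Psi)+o_{\mathbb P}(p). \tag{E.1}$$

*The critical value.* The matrix with rows $\mathbf x_{0i}^\top$ equals $\mathbf Z_0\mathbf B_0^\top+\mathbf E_0$. Here $\mathbf Z_0$ contains the centered factors of the first $n_0$ subjects in both groups, so $\mathbf Z_0^\top\mathbf Z_0/n_0\to\mathbf I$ in probability. The matrix $\mathbf E_0$ is the sum of the two noise matrices, each multiplied on both sides by matrices of bounded norm.

Put $k=\widehat d_1+\widehat d_2$. By (F1) and Lemmas A1(ii) and A2, $\sum_{\ell\le k}s_\ell^2(\mathbf E_0)=o_{\mathbb P}(np)$. Hence, by (F1),

$$\frac{\lambda_\ell(\mathbf S_0)}p=\lambda_\ell(\mathbf A_0)+o_{\mathbb P}(1)\quad(\ell\le d_1+d_2),\qquad \sum_{d_1+d_2<\ell\le k}\frac{\lambda_\ell(\mathbf S_0)}p=o_{\mathbb P}(1).$$

Also $k\ge d_1+d_2$ with high probability. Thus the estimated weights converge in $\ell^1$, in probability, to the eigenvalues of $\mathbf A_0$. The limiting chi-square sum has a continuous distribution function that is strictly increasing on $(0,\infty)$. Therefore $\widehat t_\alpha\to t_\alpha$ in probability.

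*The statistic.* Write $\sqrt n(\overline{\mathbf x}_1-\overline{\mathbf x}_2)=\mathbf B_0\mathbf y+\boldsymbol\Delta+\mathbf u$, where

$$\mathbf y=(\sqrt{n_1}\,\overline{\mathbf z}_1^\top,\sqrt{n_2}\,\overline{\mathbf z}_2^\top)^\top,\qquad \boldsymbol\Delta=\sqrt n(\boldsymbol\mu_1-\boldsymbol\mu_2),\qquad \mathbf u=\sqrt n(\boldsymbol\Psi_1^{1/2}\overline{\boldsymbol\epsilon}_1-\boldsymbol\Psi_2^{1/2}\overline{\boldsymbol\epsilon}_2).$$

By the central limit theorem, $\mathbf y\rightsquigarrow\mathbf y_0$. The coordinates of $\mathbf u$ are independent and centered. The first truncation in Lemma A1 splits each of them into a variable with bounded fourth moment and a variable with variance $O\{v(L)\}$. Their squares are therefore uniformly integrable, and

$$\|\mathbf u\|^2=\sum_g\frac n{n_g}\operatorname{tr}(\boldsymbol\Psi_g)+o_{\mathbb P}(p).$$

Since $\operatorname{cov}(\mathbf u)$ has bounded norm, $\mathbf B_0^\top\mathbf u=O_{\mathbb P}(\sqrt p)$ and $\boldsymbol\Delta^\top\mathbf u=O_{\mathbb P}(\|\boldsymbol\Delta\|)$. Together with (E.1), this gives

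$$T_{FA}=\|\mathbf B_0\mathbf y+\boldsymbol\Delta\|^2/p+o_{\mathbb P}(1+\|\boldsymbol\Delta\|/\sqrt p). \tag{E.2}$$

Along a subsequence on which $\|\boldsymbol\Delta\|^2/p\to\infty$, both probabilities in (2.8) tend to one. Along a subsequence on which it is bounded, we may assume that the Gram matrix of $(\mathbf B_0,\boldsymbol\Delta)/\sqrt p$ converges. Then $T_{FA}$ and $\|\mathbf B_0\mathbf y_0+\boldsymbol\Delta\|^2/p$ converge in law to the same nonconstant polynomial in $\mathbf y_0$, which has no atoms. This proves (2.8). □

### F. Proof of Theorem 5

Put $r=\log(1/\gamma)/(1-\gamma)$ and fix $\psi>2rt_\alpha$. Take normal factors, independent of the noise. In group 1, take normal noise and $\boldsymbol\Psi_1=\mathbf I$. In group 2, take $\boldsymbol\Psi_2=\psi\mathbf I$ and noise matrix $\mathbf W+\mathbf O$. Here $\mathbf W$ has iid $\mathcal N(0,1/2)$ entries, and $\mathbf O$ is an independent matrix as in Lemma A3, with

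$$\pi=\frac r{n_2p},\qquad x^2=\frac{n_2p}{2r}.$$

The noise entries have variance one. A superscript $\circ$ will denote quantities computed with $\mathbf O$ removed. Those data satisfy (B1)–(B4), with second noise covariance $\psi\mathbf I/2$.

By Theorem 2(i), $\widehat d_1=d_1$ and $\widehat d_2^{\,\circ}=d_2$ with high probability. By Lemma A3, the first $d_2+R$ singular values of the centered second sample are of order $\sqrt{n_2p}$. The remaining ones up to index $k_{2,\max}+1$ are of order $\sqrt{\max(n_2,p)}$, by Lemma A3 and by (F1) with Lemma A1(i) applied to $\sqrt2\,\mathbf W$. Hence $\widehat d_2=d_2+R$ with high probability. Since $\mathbf O$ has rank at most $R$, it follows that

$$\sum_{\ell>\widehat d_2}\lambda_\ell(\mathbf S_2)\le\sum_{\ell>d_2}\lambda_\ell(\mathbf S_2^\circ).$$

Let $\mathbf o=\overline{\mathbf x}_2-\overline{\mathbf x}_2^\circ$. With high probability the outliers lie in distinct columns, and then

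$$\frac np\|\mathbf o\|^2=\frac n{n_2}\cdot\frac{R\psi}{2r}.$$

The vector $\mathbf o$ is centered, independent of the uncontaminated data, and has covariance $\psi\mathbf I/(2n_2)$. As $\|\overline{\mathbf x}_1-\overline{\mathbf x}_2^\circ\|^2=O_{\mathbb P}(p/n)$, we get $(n/p)\,\mathbf o^\top(\overline{\mathbf x}_1-\overline{\mathbf x}_2^\circ)=O_{\mathbb P}(p^{-1/2})$. Using (E.2) for $T_{FA}^\circ$,

$$T_{FA}\ge T_{FA}^\circ+\frac{R\psi}{2r}+o_{\mathbb P}(1)\ge\frac{R\psi}{2r}+o_{\mathbb P}(1). \tag{F.1}$$

Now consider the event that $R\ge1$ and the first $n_1$ rows of $\mathbf O$ vanish. Its probability tends to

$$e^{-r\gamma}-e^{-r}=(1-\gamma)\gamma^{\gamma/(1-\gamma)}.$$

On this event, $\mathbf x_{0i}-\mathbf x_{0i}^\circ=\sqrt{n/n_2}\,\mathbf o$ for all $i\le n_0$. The resulting perturbation has squared Frobenius norm $O_{\mathbb P}(p)=o_{\mathbb P}(np)$. The argument for the critical value in Appendix E, with $k=d_1+d_2+R$, then gives $\widehat t_\alpha=t_\alpha+o_{\mathbb P}(1)$ on this event. Since $\psi/(2r)>t_\alpha$, (F.1) shows that the test rejects there, outside a set of vanishing probability. □
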